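\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,natbib,hyperref}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Attn}{\operatorname{Attn}}
\newcommand{\key}{\mathsf{k}}
\newcommand{\qry}{\mathsf{q}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Sharp Compression Barrier for Autoregressive Transformers\\ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An autoregressive Transformer must remember enough about its past keys and values to answer queries it has not yet seen. \citet{HO} proved that approximating attention over $n$ tokens in dimension $d$ takes $\Omega(d\min\{n,e^d\})$ bits. We determine the memory needed for their problem up to an additive constant per stored coordinate, for every $d\ge2$. With binary values, keys of norm at most $1$, queries of norm at most $\rho$ and relative error $\eta$, it is
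\[
nd\,\log_2\!\left(2+\frac{\rho}{\eta\,n^{2/(d-1)}}\sqrt{\min\Big\{1,\frac{\ln n}{d}\Big\}}\right)\pm O(nd)
\]
bits, and at least $nd/2$ bits, provided that $\rho\ge Cn^{2/(d-1)}\ln(n/\eta)$ and $\rho/\eta\le\operatorname{poly}(n)$. Thus the cap $e^d$ can be removed, and $\Omega(nd\log n)$ bits can be necessary even in the plane. The lower bound hides information in the positions of the keys, and it also holds for additive error. In low dimension we match it with a deterministic streaming algorithm that rounds each key to a precision adapted to the convex hull of the keys.
\end{abstract}

\section{Introduction}
To generate a token, a Transformer \citep{Vaswani} compares a query with the key of every earlier token and returns a weighted average of their values. The stored keys and values form the \textit{key-value (KV) cache}, whose size is a main obstacle to long-context inference. The cache can be made smaller by evicting tokens or by keeping fewer bits of each token.

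\citet{HO} showed that there is a limit to such compression. Any algorithm that approximates attention coordinatewise over $n$ tokens in dimension $d$ needs $\Omega(d\min\{n,e^d\})$ bits. Later work has studied in depth how much memory can be saved when small norms force the softmax to be diffuse. Less is known when attention is sharp enough to single out any one token. There the known barrier is a constant number of bits per coordinate, and it accounts only for the values. Storing the keys accurately seems to cost more, but the existing reductions, in which the possible keys are public, do not show this. We therefore ask:
\begin{center}
\textit{When attention can single out individual tokens,\\ how many bits per coordinate does the KV cache need?}
\end{center}

We answer this question up to an additive constant in every dimension $d\ge2$. Rounding each key on its own uses about $\log(\rho/\eta)$ bits per coordinate in low dimension. We show that the best possible algorithm saves exactly $\frac{2}{d-1}\log n\pm O(1)$ of these bits. The saving comes from the curvature that is needed to place $n$ keys in convex position.

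\subsection{Related Work}
\paragraph{KV Cache Compression}
\textsc{SubGen} \citep{SubGen} compresses clusterable keys, and \citet{Balance} select tokens by discrepancy minimization. \citet{ChenA} give nearly tight streaming bounds for an $\ell_2$ error guarantee in polylogarithmic dimension, in regimes where sublinear memory is possible. The size of attention coresets is studied by \citet{LAK}, \citet{Cohen} and \citet{ChenB}. Our high-dimensional upper bound is the standard randomized rounding to a grid, which \citet{AK} used to compress inner products optimally.

\paragraph{Impossibility Results for Transformers}
The closest result to ours is the theorem of \citet{HO}. The attention lower bounds cited above refine the dependence on norms and accuracy, but to our knowledge none of them exceeds order $nd$ bits. The recent comparison in \citet{ChenB} lists $\Omega(nd)$ and $\widetilde O(nd)$ as the bounds for coordinatewise approximation.

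Two ingredients of our lower bound have appeared before. Keys in convex position can be addressed individually in small dimension. This was used by \citet{SHT} for expressivity and by \citet{SZT} for approximate rank. Also, an appended token reveals the softmax normalizer of the earlier tokens. \citet{HYa} and \citet{Alvarez} use this to show that an \emph{exact}, continuous state needs one real number for each key and value coordinate, and \citet{HYb} use it to prove bit bounds for counting repetitions of public keys. These results do not give the number of bits needed for an unknown key. Hiding digits at geometrically decreasing scales is a standard device in sketching lower bounds \citep{JW,MWY}.

\paragraph{Approximation of Convex Bodies}
Our algorithm uses Macbeath regions \citep{Macbeath} and the entropy bound of \citet{Bronshtein}. Our covering lemma is a version of the economical coverings of \citet{AAFM} and \citet{AFM}; see also \citet{NNR}. We prove the forms that we need in order to control the dependence on $d$. What is new here is their use to quantize sums of exponentials at the optimal rate.

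\subsection{Our Contributions and Results}
We consider streams $\{(q_i,k_i,v_i)\}_{i=1}^n$ with $\|q_i\|\le\rho$, $\|k_i\|\le1$ and $v_i\in\{0,1\}^d$. After rescaling, the hard instances of Haris and Onak have this form with $\rho=O(\log n)$. Let $S(n,d,\rho,\eta)$ be the least number of bits that an algorithm must retain between tokens in order to meet the guarantee of their main theorem: with probability at least $9/10$, every coordinate of every output has relative error at most $\eta$. Throughout, $\log$ is to base two.

\begin{theorem}\label{thm:main}
Fix $\eta_0\in(0,1)$ and $c_0\ge3$. There is a constant $C=C(\eta_0,c_0)$ with the following property. Let $n\ge C$, $d\ge2$, $0<\eta\le\eta_0$, and
\[
C\,n^{2/(d-1)}\ln(n/\eta)\le\rho\le\eta\,n^{c_0}.
\]
Put
\[
\Lambda:=\frac{\rho}{\eta\,n^{2/(d-1)}}\sqrt{\min\Big\{1,\frac{\ln n}{d}\Big\}}.
\]
Then
\[
\left|\frac{S(n,d,\rho,\eta)}{nd}-\log(2+\Lambda)\right|\le C
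\qquad\text{and}\qquad S(n,d,\rho,\eta)\ge\frac{nd}{2}.
\]
The same holds if relative error $\eta$ is replaced by additive error $\eta/2$ in each coordinate.
\end{theorem}

In particular $S=\Theta(nd\log(2+\Lambda))$ throughout this range, and $S=(1+o(1))\,nd\log\Lambda$ when $\Lambda\to\infty$. The table shows three cases. In it $\eta$ and $\alpha>0$ are constants, and $C'$ is a sufficiently large constant.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Regime & \citet{HO} & Theorem \ref{thm:main}\\\hline
$d\ge2$ fixed, $\rho=n^\alpha$, $\alpha>\frac2{d-1}$ & $\Omega(1)$ & $\big(\alpha-\frac{2}{d-1}\big)nd\log n\pm O(n)$\\
$d=\Theta(\log n)$, $\rho=C'\log n$ & $\Omega(nd)$ & $nd\log\log n\pm O(nd)$\\
$\log n\le d\le\operatorname{polylog}n$, $\rho=n^\alpha$ & $\Omega(nd)$ & $(\alpha+o(1))\,nd\log n$
\end{tabular}
\end{center}

The first row shows that low dimension alone does not permit sublinear memory. This is consistent with the $\widetilde O(de^d)$ upper bound of Haris and Onak, which assumes $\rho=O(\log\log n)$. The second row shows that $nd$ is not the true order of growth even for dimension and query norm of the same order as in their construction.

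A simpler argument loses the leading constant. In exchange it needs only one correct output and allows $\rho$ to be arbitrarily large.

\begin{theorem}\label{thm:last}
Fix $\eta_0\in(0,1)$. There are constants $c,C>0$ such that the following holds for all $n,d\ge2$, $0<\eta\le\eta_0$ and $\rho\ge Cn^{2/(d-1)}\ln(n/\eta)$. Suppose that, with probability at least $9/10$, the last output of an algorithm has relative error at most $\eta$ in every coordinate. Then the algorithm retains at least
\[
c\,nd\log\Big(2+\frac{\rho}{\eta\sqrt d\;n^{2/(d-1)}}\Big)
\]
bits. The same holds for additive error $\eta/2$.
\end{theorem}

Neither theorem relies on infinite precision. For constant $\eta$, every $d\ge2$ and entries of $O(\log(nd))$ bits, we obtain a lower bound of $\Omega(nd\log(nd))$ bits (Remark \ref{rem:precision}). In that setting, storing the cache verbatim is optimal up to a constant factor.

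To see where the rate comes from, let $\delta=n^{-1/(d-1)}$. Near a sphere we place $n$ ellipsoids of tangential width about $\delta$ and radial width about $\delta^2$. One key can move freely in each of them while remaining individually addressable. A query that addresses a key can tilt by an angle of about $\delta$. It therefore measures the key to precision $\eta/\rho$ radially and $\eta/(\rho\delta)$ tangentially. In all $d$ directions, the ratio of range to precision is $\rho\delta^2/\eta$. The algorithm shows that no configuration of keys is worse than this one: Macbeath regions play the role of the ellipsoids for an arbitrary convex hull.

Our upper bounds, like our lower bounds, count the memory retained between tokens. We make no claim about the running time or scratch space of the low-dimensional algorithm.

\section{Preliminaries}
We write $B$ for the Euclidean unit ball of $\R^d$ and $\omega_d$ for its volume. Put
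\[
\delta:=n^{-1/(d-1)},\qquad \tau:=\delta^2,\qquad \mu:=\sqrt{\min\{1,(\ln n)/d\}},
\]
so that $\Lambda=\mu\rho\tau/\eta$. Implicit constants may depend on $\eta_0$ and $c_0$. They do not depend on $d$ unless we say so.

\subsection{The Attention Mechanism and the Streaming Model}
The correct output at step $i$ is
\[
Z_i:=\Attn(q_i,K_i,V_i)=\frac{\sum_{\ell\le i}e^{q_i\cdot k_\ell}\,v_\ell}{\sum_{\ell\le i}e^{q_i\cdot k_\ell}}.
\]
An estimate $\mathcal O$ has relative error $\eta$ if $|\mathcal O_j-Z_{ij}|\le\eta Z_{ij}$ for all $j$. It has additive error $\eta/2$ if $|\mathcal O_j-Z_{ij}|\le\eta/2$ for all $j$. We fix one of these two notions and call an estimate that meets it \textit{accurate}.

An algorithm with $S$ bits of memory knows $n,d,\rho,\eta$ and holds a state in $\{0,1\}^S$ between tokens. Its output and its next state are arbitrary measurable functions of the step number, the state, the current token and a read-only random string. Success probabilities refer to each fixed stream.

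\subsection{Tools from Convex Geometry}
The support function of a compact set $P$ is $h_P(q):=\max_{x\in P}q\cdot x$. Let $P\subseteq B$ be nonempty, compact and convex, and let $t>0$. For $x$ in the interior of $P+tB$, define
\[
g_x(q):=h_P(q)+t\|q\|-q\cdot x,\qquad M_x:=\{z:|q\cdot z|\le g_x(q)\text{ for all }q\in\R^d\}.
\]
The set $M_x$ is an origin-symmetric convex body, and $x+M_x$ is the \textit{Macbeath region} of $P+tB$ at $x$. Directly from the definition, for $0<\beta<1$,
\begin{equation}\label{eq:stable}
z\in x+\beta M_x\quad\Longrightarrow\quad(1-\beta)g_x\le g_z\le(1+\beta)g_x.
\end{equation}

\begin{lemma}[Economical covering]\label{lem:cover}
There is an absolute constant $C_1\ge1$ such that for all $d\ge2$, all $P$ as above and all $0<t\le2$, there is a set $N(P,t)\subseteq P$ with
\[
P\subseteq\bigcup_{x\in N(P,t)}\big(x+\tfrac18M_x\big)\qquad\text{and}\qquad|N(P,t)|\le\nu(t):=C_1^d\,t^{-(d-1)/2}.
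\]
\end{lemma}

\begin{lemma}[Random directions]\label{lem:sphere}
If $y$ is uniform on the unit sphere and $z\ne0$ is fixed, then
\[
\Pr\big[|y\cdot z|>2\mu\|z\|\big]\le2n^{-2}\qquad\text{and}\qquad\Pr\big[y\cdot z\ge\mu\|z\|/8\big]\ge n^{-1/16}/14.
\]
\end{lemma}

These lemmas are proved in Appendices \ref{app:cover} and \ref{app:sphere}.

\subsection{Communication Complexity Fundamentals}
\begin{definition}
In \textsc{Augmented Index}, Alice has bits $\xi_1,\dots,\xi_N$. Bob has an index $i$ and the bits $\xi_1,\dots,\xi_{i-1}$. They share a random string, Alice sends one message, and Bob must output $\xi_i$.
\end{definition}

\begin{lemma}[see \citealp{MNSW}]\label{lem:index}
A protocol for \textsc{Augmented Index} with success probability $9/10$ uses at least $0.53N$ bits.
\end{lemma}
\begin{proof}
Let $\xi$ be uniform, let $\Pi$ be the message and let $R$ be the shared string. By the chain rule and Fano's inequality,
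$H(\Pi)\ge\sum_iI(\xi_i;\Pi\mid\xi_{<i},R)\ge N(1-H_2(1/10))\ge0.53N$.
\end{proof}

\section{A Constant Number of Bits per Coordinate is Not Enough}\label{sec:lower}
We first build a family of streams in which one appended token compares a linear function of a hidden key with a threshold. We use it to prove Theorem \ref{thm:last}, and then refine the argument to obtain the leading constant.

Let $\gamma:=2\ln\frac{1+\eta}{1-\eta}$, so that $4\eta\le\gamma=O(\eta)$. When $C$ is large enough, the lower bound on $\rho$ in either theorem gives
\begin{equation}\label{eq:gap}
n\,e^{-\rho\tau/16}\le\min\{\gamma,e^{-\gamma}\}.
\end{equation}
The \textit{log-odds} of an output coordinate $Z\in[0,1]$ is $\ln\frac{Z}{1-Z}\in[-\infty,\infty]$.

\begin{lemma}\label{lem:odds}
Comparing an accurate estimate with a fixed threshold distinguishes log-odds at least $\gamma$ from log-odds at most $-\gamma$.
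\end{lemma}
\begin{proof}
In the two cases we have $Z\ge z_+$ and $Z\le z_-$ respectively, where $z_\pm=\frac{(1\pm\eta)^2}{2(1+\eta^2)}$. For relative error, $(1-\eta)z_+>(1+\eta)z_-$. For additive error, $z_+-z_-=\frac{2\eta}{1+\eta^2}>\eta$.
\end{proof}

\subsection{Slots and probes}
A maximal $\delta$-separated subset of the unit ball of $\R^{d-1}$ has at least $\delta^{-(d-1)}=n$ points, by comparing volumes. Lifting it to a hemisphere gives unit vectors $u_1,\dots,u_n\in\R^d$ at pairwise distance at least $\delta$.

Let $F_i$ be the symmetric linear map that fixes $u_i$ and multiplies $u_i^\perp$ by $\delta$. Let $A_i:=\tau F_i^{-1}$, which multiplies $u_i$ by $\delta^2$ and $u_i^\perp$ by $\delta$. With $a:=1/40$, define
\[
\key_i(x):=\tfrac12(u_i+aA_ix)\quad(x\in B),\qquad\qquad\qry_i(w):=\tfrac\rho2F_iw\quad(w\in u_i+aB).
\]
These vectors have norm at most $1$ and at most $\rho$, respectively. We say that the key $\key_i(x)$ lies in \textit{slot} $i$.

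\begin{lemma}\label{lem:slots}
For $w\in u_i+aB$, $x,x'\in B$ and $j\ne i$,
\begin{align}
\qry_i(w)\cdot\big(\key_i(x)-\key_i(x')\big)&=\tfrac14a\rho\tau\;w\cdot(x-x'),\label{eq:same}\\
\qry_i(w)\cdot\big(\key_i(x)-\key_j(x')\big)&\ge\rho\tau/16.\label{eq:cross}
\end{align}
\end{lemma}
\begin{proof}
Equation \eqref{eq:same} follows from $F_iA_i=\tau I$. For \eqref{eq:cross}, let $r:=\|u_i-u_j\|\ge\delta$. The left side is $\rho/4$ times
\[
w\cdot F_i(u_i-u_j)+a\tau\,w\cdot x-a\,(A_jF_iw)\cdot x'.
\]
We have $u_i\cdot F_i(u_i-u_j)=r^2/2$ and $\|F_i(u_i-u_j)\|\le r^2/2+\delta r\le\frac32r^2$. So the first term is at least $(\frac12-\frac32a)r^2$. The second term is at least $-2ar^2$.

For the third term, write $F_iw=\sigma u_i+w'$ with $|\sigma|\le2$ and $\|w'\|\le\delta$. Since $\|A_j\|\le\delta$, we have $\|A_ju_i\|\le\|A_ju_j\|+\delta r\le2r^2$ and $\|A_jw'\|\le r^2$. So the third term is at least $-5ar^2$. The total is at least $(\frac12-\frac{17}2a)r^2\ge\tau/4$.
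\end{proof}

A \textit{probe} of slot $i$ is a token $(\qry_i(w),\key_i(p),e_1)$, where $e_1=(1,0,\dots,0)$. Its resolution is
\[
\zeta:=\frac{8\gamma}{a\rho\tau}.
\]

\begin{lemma}\label{lem:probe}
Consider a stream of at most $n$ tokens, all with keys in slots, that ends with the probe $(\qry_i(w),\key_i(p),e_1)$. Suppose that exactly one earlier token lies in slot $i$, and that it has key $\key_i(x)$ and value $0$. If $|w\cdot(p-x)|\ge\zeta$, then the test of Lemma \ref{lem:odds}, applied to the first coordinate of an accurate output, returns the sign of $w\cdot(p-x)$.
\end{lemma}
\begin{proof}
Let $q=\qry_i(w)$. By \eqref{eq:cross} and \eqref{eq:gap}, the tokens whose first value coordinate is $1$ have total weight $(1+\eps_1)e^{q\cdot\key_i(p)}$, and the others have total weight $(1+\eps_0)e^{q\cdot\key_i(x)}$, where $0\le\eps_0,\eps_1\le\gamma$. By \eqref{eq:same}, the log-odds is within $\gamma$ of $(2\gamma/\zeta)\,w\cdot(p-x)$.
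\end{proof}

\subsection{Lower bound for a single output}
\begin{proof}[Proof of Theorem \ref{thm:last}]
Let $\mathcal A$ be an algorithm with $S$ bits of memory. We give two protocols for \textsc{Augmented Index}. In each, Alice feeds $n-1$ tokens to $\mathcal A$ and sends its state to Bob, who feeds the last token.

The first protocol is the reduction of Haris and Onak with our keys. Alice writes her bits as the values $v_1,\dots,v_{n-1}$ and feeds the tokens $(0,\key_i(0),v_i)$. To learn $v_{ij}$, Bob feeds $(\qry_i(u_i),\key_n(0),0)$. By \eqref{eq:cross} and \eqref{eq:gap}, token $i$ has at least $e^\gamma$ times the weight of all the others together. Lemma \ref{lem:odds} then recovers $v_{ij}$, and Lemma \ref{lem:index} gives
\begin{equation}\label{eq:floor}
S\ge0.53\,(n-1)d.
\end{equation}

The second protocol stores the bits in the keys. Let $L:=\lfloor\log_3\frac{a}{2\zeta\sqrt d}\rfloor$, and suppose that $L\ge1$. For each $i$, choose an orthonormal basis $f_{i1},\dots,f_{id}$ with $\sum_jf_{ij}=\sqrt d\,u_i$, and put $w_{ij}:=u_i+af_{ij}$. The linear map
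\[
x\mapsto\sum_j(w_{ij}\cdot x)f_{ij}=(\sqrt d\,u_iu_i^T+aI)\,x
\]
is symmetric, with all eigenvalues at least $a$. Hence every vector in $aB$ equals $(w_{ij}\cdot x)_{j\in[d]}$ for some $x\in B$.

\paragraph{Alice} Her input consists of signs $\xi_{ij\ell}\in\{\pm1\}$ for $(i,j,\ell)\in[n-1]\times[d]\times[L]$, in lexicographic order. She chooses $x_i\in B$ with
\[
w_{ij}\cdot x_i=\frac a{\sqrt d}\sum_{\ell=1}^L\xi_{ij\ell}\,3^{-\ell}\qquad(j\in[d]),
\]
and feeds the tokens $(0,\key_i(x_i),0)$.

\paragraph{Bob} Given $(i,j,\ell)$ and the earlier signs, he chooses $p\in B$ with $w_{ij}\cdot p=\frac a{\sqrt d}\sum_{\ell'<\ell}\xi_{ij\ell'}3^{-\ell'}$. He feeds the probe $(\qry_i(w_{ij}),\key_i(p),e_1)$. The number $w_{ij}\cdot(x_i-p)$ has sign $\xi_{ij\ell}$ and absolute value at least $\frac{a}{2\sqrt d}3^{-\ell}\ge\zeta$. By Lemma \ref{lem:probe}, an accurate output reveals $\xi_{ij\ell}$.

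\medskip
Together, the two protocols give $S\ge0.53\,(n-1)d\max\{1,L\}$. Since $1/\zeta=\Theta(\rho\tau/\eta)$, this proves the theorem.
\end{proof}

\begin{remark}
In the second protocol the value matrix has a single nonzero entry, so $\|V\|_F=1$. The bound $0.53\,(n-1)dL$ therefore also holds under the guarantee $\|\mathcal O-Z_n\|_2\le\frac\eta2\|\mathrm{softmax}\|_2\|V\|_F$ of \citet{Balance} and \citet{ChenA}.
\end{remark}

\subsection{The sharp lower bound}
The preceding argument loses a constant factor, and it loses $\sqrt d$ inside the logarithm because it measures each key in only $d$ directions. We remove both losses by using a large base, random directions, and the fact that all outputs are accurate at once.

\begin{theorem}\label{thm:sharp}
Under the hypotheses of Theorem \ref{thm:main}, $S(n,d,\rho,\eta)\ge nd\,(\log(2+\Lambda)-O(1))$, for either notion of error.
\end{theorem}
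\begin{proof}
Put $\Lambda':=a\mu/(60\zeta)$. Then $\Lambda'=\Theta(\Lambda)$ and $\Lambda'\le\Lambda\le n^{c_0}$. We may assume that $\Lambda'\ge32$, since otherwise the claim is trivial. Define
\[
L:=\Big\lceil\frac{16\ln\Lambda'}{\ln n}\Big\rceil,\qquad b:=(\Lambda')^{1/L},\qquad T:=\lceil n^{3/4}\rceil,\qquad m:=n-LT.
\]
Then $L=O(1)$ and $b\le n^{1/16}$. Moreover $b=\Lambda'$ if $L=1$, and $b\ge n^{1/32}$ if $L\ge2$. So for large $n$ we have $b\ge32$ and $LT\le m$.

Let $D_i:=\{s\in B:|u_i\cdot s|\le2/\sqrt d\}$. A uniform point $s\in B$ has $\E(u_i\cdot s)^2\le1/d$, so $\vol D_i\ge\frac34\omega_d$. By comparing volumes, $D_i$ contains an $(8/b)$-separated set $\Sigma_i$ of size $Q:=\lceil(b/16)^d\rceil$. Greedy selection gives a code $\mathcal C\subseteq\Sigma_1\times\dots\times\Sigma_m$ with Hamming distance at least $T$ and
\begin{equation}\label{eq:code}
|\mathcal C|\ge Q^m/(2^mQ^T).
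\end{equation}

\paragraph{Alice} Her input is a list $X=(s_1,\dots,s_L)\in\mathcal C^L$ of codewords. With $r_\ell:=b^{1-\ell}/10$, she sets
\[
x_i:=\sum_{\ell=1}^Lr_\ell\,s_{\ell,i},\qquad x_i^{<\ell}:=\sum_{\ell'<\ell}r_{\ell'}\,s_{\ell',i},
\]
and feeds $(0,\key_i(x_i),0)$ for $i\in[m]$. All these sums have norm at most $1/5$. Since $D_i$ is convex and contains the origin,
\begin{equation}\label{eq:tail}
x_i-x_i^{<\ell}\in2r_\ell D_i.
\end{equation}

\paragraph{Bob} He feeds $L$ phases of $T$ probes each, following a random \textit{plan} that is independent of $X$. The plan assigns to the probes a uniformly random sequence of $LT$ distinct slots in $[m]$. To each probe in phase $\ell$ it also assigns, independently, a uniform unit vector $y$ and a uniform number $\theta\in[-6\mu r_\ell,6\mu r_\ell]$. If its slot is $i$, the probe is $(\qry_i(w),\key_i(p),e_1)$, where
\[
w:=u_i+ay,\qquad p:=x_i^{<\ell}+\theta w/\|w\|^2.
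\]
This is a valid token, because $\|p\|\le0.2+0.6/(1-a)<1$. Each input and plan thus define a fixed stream of $n$ tokens. Phase $\ell$ of this stream depends on $X$ only through $s_1,\dots,s_{\ell-1}$.

\paragraph{Separating two inputs} Let $X\ne X'$, and let $\ell$ be the first index with $s_\ell\ne s'_\ell$. Under any plan, Bob's tokens for $X$ and for $X'$ agree up to the end of phase $\ell$. Call a probe in phase $\ell$ \textit{separating} if $w\cdot(p-x_i)$ and $w\cdot(p-x_i')$ have opposite signs and both have absolute value at least $\zeta$. We claim that, with probability greater than $1/2$, some probe is separating.

Consider a probe in phase $\ell$ whose slot $i$ satisfies $s_{\ell,i}\ne s'_{\ell,i}$. Put
\[
z:=x_i-x_i',\qquad\phi:=w\cdot(x_i-x_i^{<\ell}),\qquad\phi':=w\cdot(x_i'-x_i^{<\ell}).
\]
Then $w\cdot(p-x_i)=\theta-\phi$ and $w\cdot(p-x'_i)=\theta-\phi'$. The digits at level $\ell$ contribute a vector of norm at least $8r_\ell/b$ to $z$, and the later digits contribute at most $4r_\ell/b$. Hence $\|z\|\ge4r_\ell/b$.

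By \eqref{eq:tail} and Lemma \ref{lem:sphere}, except with probability $4n^{-2}$ we have
\[
|\phi|,|\phi'|\le2r_\ell\big(2/\sqrt d+2a\mu\big)\le6\mu r_\ell,
\]
where we used $\mu\ge1/\sqrt d$. Exchanging $X$ and $X'$ if necessary, assume that $u_i\cdot z\ge0$. By Lemma \ref{lem:sphere} again, with probability at least $n^{-1/16}/14$ we have
\[
\phi-\phi'=w\cdot z\ge a\mu\|z\|/8\ge a\mu r_\ell/(2b).
\]
Given both events, $\theta$ falls in the middle third of $[\phi',\phi]$ with probability at least $a/(72b)$. Its distance from each endpoint is then at least
\[
\frac{a\mu r_L}{6b}=\frac{a\mu}{60\,b^L}=\zeta.
\]
So this probe is separating with probability $\Omega(n^{-1/8})$.

At least $T$ slots have $s_{\ell,i}\ne s'_{\ell,i}$. Reveal the first $\lfloor T/2\rfloor$ probes of phase $\ell$ one at a time, without revealing the other phases. Given the previous ones, each lands in such a slot with probability at least $T/(2n)$. The probability that none is separating is therefore at most $\exp(-\Omega(n^{-1/8}T^2/n))=\exp(-\Omega(n^{3/8}))$. For large $n$ this proves the claim.

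\paragraph{Counting states} On each of our streams, the algorithm gives some inaccurate output with probability at most $1/10$. Fix its random string so that this bound holds for a uniform $X$ and a random plan. Call $X$ \textit{good} if its failure probability over the plan is at most $1/5$. By Markov's inequality, at least half of the inputs are good.

Suppose that two distinct good inputs lead to the same state after Alice's tokens. Since $\frac15+\frac15+\frac12<1$, there is a plan that has a separating probe and on which both runs are accurate throughout. The two runs start Bob's part in the same state and read the same tokens up to and including that probe. They therefore give the same output there, which contradicts Lemma \ref{lem:probe}.

Hence $2^S\ge|\mathcal C|^L/2$. By \eqref{eq:code},
\[
S\ge(m-T)\,d\,(\log\Lambda'-4L)-mL-1.
\]
Finally $L=O(1)$ and $(n-m+T)\log\Lambda'=O(n^{3/4}\log n)=O(n)$, so $S\ge nd\,(\log\Lambda'-O(1))$.
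\end{proof}

\begin{remark}[Finite precision]\label{rem:precision}
Round all key and query entries toward zero to multiples of the largest power of two that is at most $\gamma/(2(\rho+1)\sqrt d)$. This preserves the norm bounds and changes each score by at most $\gamma/2$, hence each log-odds by at most $\gamma$. Running the proofs above with $2\gamma$ in place of $\gamma$ shows that both lower bounds hold for entries of $O(\log(\rho d/\eta))$ bits. For constant $\eta$, large $n$ and $\rho=(nd)^3$, Theorem \ref{thm:last} then gives $\Omega(nd\log(nd))$ bits for every $d\ge2$.
\end{remark}

\section{How can geometry help? Rounding keys relative to their hull}\label{sec:upper}
We now show that the factor $n^{-2/(d-1)}$ in the lower bound can be gained on every input.

\begin{theorem}\label{thm:upper}
Let $d\ge2$, $n\ge1$, $\rho>0$ and $\eta\in(0,1)$. Suppose that the values lie in $\mathcal V^d$ for a known finite set $\mathcal V\subset[0,\infty)$ with $|\mathcal V|\ge2$. There is a deterministic streaming algorithm whose outputs all have relative error at most $\eta/2$ and which retains at most
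\[
nd\left(\log\frac{\rho\,n^{-2/(d-1)}+\ln(en)}{\eta}+O(\log|\mathcal V|)\right)
\]
bits. The implicit constant is absolute.
\end{theorem}

Because the algorithm is deterministic, it remains correct when later tokens depend on its earlier outputs. The idea is that a score $q\cdot k$ needs high precision only when it is close to the largest score. We round each key so that its score error is a small fraction of this gap, plus a small additive term. The bodies $M_x$ describe exactly the rounding errors with this property.

\subsection{Describing the hull}
The decoder needs an approximate convex hull in order to know the shapes $M_x$. The next lemma is the entropy bound of \citet{Bronshtein}, with explicit dependence on $d$.

\begin{lemma}\label{lem:hull}
For each $t\in\{2,1,\frac12,\frac14,\dots\}$ there is a family $\mathcal P_t$ of nonempty compact convex subsets of $B$, with $|\mathcal P_2|=1$ and $\log|\mathcal P_t|\le3\nu(t)$, that has the following property. For every nonempty finite $X\subset B$, some $P\in\mathcal P_t$ contains $X$ and satisfies $h_P(q)\le h_X(q)+t\|q\|$ for all $q$.
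\end{lemma}
\begin{proof}
Take $\mathcal P_2=\{B\}$. Suppose that $P\in\mathcal P_t$ works for $X$. Mark each $x\in N(P,t)$ whose region $x+\frac18M_x$ meets $X$. Let $P^+$ be the intersection of $B$ with the convex hull of the marked regions. By Lemma \ref{lem:cover}, $X\subseteq P^+$.

Fix a unit vector $u$, and put $H:=h_P(u)+t-h_X(u)\le2t$. Let $z$ lie in a marked region $x+\frac18M_x$, and let $k\in X$ lie in the same region. By \eqref{eq:stable},
\[
g_z(u)\ge\tfrac78g_x(u)\ge\tfrac79g_k(u)\ge\tfrac79H.
\]
Therefore $u\cdot z=h_X(u)+H-g_z(u)\le h_X(u)+\frac49t$. So $P^+$ works for $X$ at scale $t/2$.

Let $\mathcal P_{t/2}$ consist of all sets $P^+$ that arise in this way. Each is determined by $P$ and the marks, so $\log|\mathcal P_{t/2}|\le3\nu(t)+\nu(t)\le3\nu(t/2)$. The last step uses $\nu(t/2)\ge\sqrt2\,\nu(t)$.
\end{proof}

\subsection{Compressing a block of tokens}
For a multiset $X$ of keys, let $\Phi_X(q):=\sum_{k\in X}e^{q\cdot k}$. Two multisets $X,\widehat X$ of the same size are \textit{$\eps$-close} if $e^{-\eps}\Phi_X(q)\le\Phi_{\widehat X}(q)\le e^\eps\Phi_X(q)$ whenever $\|q\|\le\rho$. Put
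\[
R(m,\eps):=\log\frac{\rho\,m^{-2/(d-1)}+\ln(em)}{\eps}.
\]

\begin{lemma}\label{lem:block}
For $m\ge1$ and $0<\eps\le1$ there is a family $\mathcal F(m,\eps)$ of $m$-element multisets in $B$ such that
\[
\log|\mathcal F(m,\eps)|\le md\,\big(R(m,\eps)+O(1)\big),
\]
and every $m$-element multiset $X$ in $B$ is $\eps$-close to a member of the family.
\end{lemma}
\begin{proof}
Let $t$ be the smallest of $2,1,\frac12,\dots$ with $\nu(t)\le m$, and let $t=2$ if there is none. In both cases
\[
\log|\mathcal P_t|\le3m,\qquad\nu(t)\le C_1^dm,\qquad\nu(t/2)>m.
\]
The last inequality gives $t\le2C_1^4\,m^{-2/(d-1)}$. Set
\[
\lambda:=\frac{\eps}{2(\ln(em)+2t\rho)}\le\frac12,\qquad\text{so that}\qquad\log(1/\lambda)\le R(m,\eps)+O(1).
\]

\paragraph{The codebook} For each $P\in\mathcal P_t$ and each $x\in N(P,t)$, fix a maximal $\lambda$-separated subset of $P\cap(x+\frac18M_x)$ in the norm with unit ball $M_x$. By comparing volumes, it has at most $(1+\frac1{4\lambda})^d\le\lambda^{-d}$ points. The union of these subsets over $x$ is the \textit{codebook} of $P$. It has $J\le C_1^dm\lambda^{-d}$ points, all in $B$.

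Let $\mathcal F(m,\eps)$ consist of the $m$-element multisets drawn from a single codebook. One codebook gives $\binom{J+m-1}m\le(e(1+J/m))^m$ multisets. Hence
\[
\log|\mathcal F(m,\eps)|\le3m+m\log\big(e(1+C_1^d\lambda^{-d})\big)\le md\,\big(\log(1/\lambda)+O(1)\big).
\]

\paragraph{The error} Given $X$, take $P$ from Lemma \ref{lem:hull}. For each $k\in X$, choose $x\in N(P,t)$ with $k\in x+\frac18M_x$, and a codebook point $\widehat k$ with $\widehat k-k\in\lambda M_x$. Let $\widehat X$ be the multiset of these points.

Fix $q$ with $\|q\|\le\rho$, and let $G_k:=h_X(q)-q\cdot k\ge0$. By \eqref{eq:stable} and Lemma \ref{lem:hull},
\begin{equation}\label{eq:round}
|q\cdot(\widehat k-k)|\le\lambda g_x(q)\le2\lambda g_k(q)\le2\lambda\,(G_k+2t\rho).
\end{equation}
Let $W:=\sum_{k\in X}e^{-G_k}$. Some $G_k$ is zero, so $W\ge1$. Since $2\lambda\le1$, Jensen's inequality gives
\[
\sum_ke^{-(1-2\lambda)G_k}\le m\Big(\frac Wm\Big)^{1-2\lambda}\le m^{2\lambda}W,\qquad
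\sum_ke^{-(1+2\lambda)G_k}\ge m\Big(\frac Wm\Big)^{1+2\lambda}\ge m^{-2\lambda}W.
\]
Together with \eqref{eq:round}, these show that $|\ln\Phi_{\widehat X}(q)-\ln\Phi_X(q)|\le2\lambda(\ln m+2t\rho)\le\eps$.
\end{proof}

Attention involves $d$ numerators and a denominator, and we cannot afford to compress each of them separately. Instead we group the keys by their value. A \textit{block} is a multiset of pairs in $B\times\mathcal V^d$. Two blocks are $\eps$-close if, for each $v\in\mathcal V^d$, their multisets of keys with value $v$ are $\eps$-close.

\begin{corollary}\label{cor:values}
There is a family $\mathcal G(m,\eps)$ of blocks of size $m$ such that every block of size $m$ is $\eps$-close to a member, and
\[
\log|\mathcal G(m,\eps)|\le md\,\big(R(m,\eps)+O(\log|\mathcal V|)\big).
\]
\end{corollary}
\begin{proof}
There are at most $|\mathcal V|^{md}$ choices for the multiplicities $m_v$ of the values. Given them, apply Lemma \ref{lem:block} to each nonempty group. We have $R(m_v,\eps)\le R(m,\eps)+2\log(m/m_v)/(d-1)$. Also $\sum_vm_v\log(m/m_v)\le md\log|\mathcal V|$, because a distribution on $\mathcal V^d$ has entropy at most $d\log|\mathcal V|$. Since $2d/(d-1)\le4$,
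\[
\sum_vm_v\,d\,R(m_v,\eps)\le md\,R(m,\eps)+4md\log|\mathcal V|.\qedhere
\]
\end{proof}

\paragraph{The Algorithm}
Algorithm \ref{alg:main} applies the merge-and-reduce method \citep{BS} to these families. It gives each block an error budget proportional to its size. Small blocks are then stored more precisely, but they hold so few tokens that the extra cost is only $O(nd)$ bits in total.

\begin{algorithm}[ht]
\caption{Attention with Hull-Adapted Rounding}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $\eps\gets\eta/8$. Start with no stored blocks.
\FOR{$i=1$ to $n$}
\STATE Read $(q_i,k_i,v_i)$ and let $Y\gets\{(k_i,v_i)\}$.
\WHILE{some stored block has size $|Y|$}
\STATE Remove that block from storage and add its pairs to $Y$.
\ENDWHILE
\STATE Let $m\gets|Y|$ and $\eps_m\gets\eps m/(2n)$.
\STATE Store the index of a member of $\mathcal G(m,\eps_m)$ that is $\eps_m$-close to $Y$.
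\STATE \textbf{Output} the attention of $q_i$ over the union of the stored blocks.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
After step $i$, the block sizes are the powers of two in the binary expansion of $i$. Closeness is preserved by taking unions, and the errors of successive compressions add. By induction, a stored block of size $m$ is $(\eps_1+\eps_2+\eps_4+\dots+\eps_m)$-close to the original pairs that it represents. This sum is at most $\eps$.

The numerators and the denominator of attention are nonnegative combinations of the sums $\Phi$ of the value groups. Each of them is therefore preserved within a factor $e^{\pm\eps}$. So every output coordinate is preserved within a factor $e^{\pm\eta/4}$, which gives relative error at most $\eta/2$.

For the memory bound, $m^{-2/(d-1)}\le\tau\,(n/m)^2$ implies that
\[
R(m,\eps_m)\le R(n,\eta)+3\log(n/m)+4.
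\]
The stored sizes $m$ are distinct powers of two with sum at most $n$, so $\sum_mm\log(n/m)=O(n)$. Summing the bound of Corollary \ref{cor:values} over the stored blocks gives $nd\,(R(n,\eta)+O(\log|\mathcal V|))$ bits.
\end{proof}

\begin{remark}\label{rem:threshold}
For fixed $d$ and $\eta$, the hypothesis $\rho\ge Cn^{2/(d-1)}\ln(n/\eta)$ is necessary up to polylogarithmic factors. For $\rho\ge1$ and binary values, run the same algorithm with error $\eps/\log(2n)$ at every level and with $t=\Theta(1/\rho)$, and store a multiplicity for each codebook point. The error analysis of Lemma \ref{lem:block} holds for any $t$. Each codebook now has $O(\rho^{(d-1)/2}\log^{2d}n)$ points, so $O(\rho^{(d-1)/2}\log^{2d+2}n)$ bits suffice.
\end{remark}

\subsection{The high-dimensional regime}
When $d>\ln n$, the hull saves only a constant number of bits per coordinate. The factor $\mu$ comes instead from randomized rounding, as in \citet{AK}.

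\begin{lemma}\label{lem:high}
For $n\ge2$ and binary values, there is an algorithm that retains
\[
nd\left(\log\Big(2+\frac\rho\eta\sqrt{\frac{\ln n}d}\Big)+O(1)\right)
\]
bits and whose outputs all have relative error at most $\eta/2$ with probability at least $9/10$.
\end{lemma}
\begin{proof}
Let $\eps=\eta/8$ and $\Delta:=\min\{1/\sqrt d,\ \eps/(2\rho\sqrt{\ln n})\}$. Store each value exactly. Round each key coordinate, independently and without bias, to one of the two adjacent multiples of $\Delta$. By Hoeffding's inequality, a given score changes by more than $\eps$ with probability at most $2\exp(-2\eps^2/(\Delta\rho)^2)\le2n^{-8}$. So with probability at least $1-2n^{-6}$ no score does, and then every output coordinate is preserved within a factor $e^{\pm2\eps}$.

The cubes of side $\Delta$ centered at the possible rounded keys have disjoint interiors and lie in $3B$. Since $\omega_d\le(2\pi e/d)^{d/2}$, there are at most $(3\sqrt{2\pi e}/(\Delta\sqrt d))^d$ of them. This gives the stated memory bound.
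\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bounds are Theorem \ref{thm:sharp} and \eqref{eq:floor}, since $0.53(n-1)\ge n/2$ for large $n$. For the upper bound, the true outputs lie in $[0,1]^d$, so relative error $\eta/2$ implies both notions of accuracy. If $d\le\ln n$, then $\Lambda=\rho\tau/\eta$ and $\ln(en)\le\rho\tau$, so Theorem \ref{thm:upper} gives the claim. If $d>\ln n$, then $\tau\ge e^{-4}$, so Lemma \ref{lem:high} gives the claim.
\end{proof}

\section{Conclusion}
When attention can single out individual tokens, the KV cache needs $\log(2+\Lambda)\pm O(1)$ bits per coordinate in every dimension $d\ge2$. For binary values and large $\Lambda$, almost all of this memory is spent on the keys. We leave three questions open.
\begin{enumerate}
\item For fixed $d$ and $\eta$, what is the memory, up to constant factors, when $\rho$ is within a polylogarithmic factor of $n^{2/(d-1)}$? Theorem \ref{thm:main} and Remark \ref{rem:threshold} locate this transition but do not resolve it.
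\item Can the rate of Theorem \ref{thm:upper} be attained with fast updates and little scratch space?
\item What is the leading constant when each output need only be accurate with probability $9/10$ on its own?
\end{enumerate}

\appendix

\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}
As in \citet{AAFM,AFM} and \citet{NNR}, we count regions by using polarity. Write $M^\circ:=\{q:q\cdot z\le1\text{ for all }z\in M\}$. We use two classical inequalities.
\begin{itemize}
\item \citet{BM}: there is an absolute constant $c_1>0$ such that $\vol(M)\vol(M^\circ)\ge c_1^d\omega_d^2$ for every origin-symmetric convex body $M\subset\R^d$.
\item \citet{RS}: $\vol(U-U)\le\binom{2d}d\vol(U)\le4^d\vol(U)$ for every convex body $U\subset\R^d$.
\end{itemize}
Below, $u$ is uniform on the unit sphere. We first bound the average volume of a cap, using nearest-point projection in the manner of \citet{Dudley}.

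\begin{lemma}\label{lem:cap}
There is an absolute constant $C_2$ such that for every convex body $P'\subseteq2B$ and every $s>0$,
\[
\psi(s):=\E_u\vol\{z\in P':h_{P'}(u)-u\cdot z\le s\}\le C_2^d\,\omega_d\,s^{(d+1)/2}.
\]
\end{lemma}
\begin{proof}
For $s\ge1/16$ this follows from $\psi(s)\le2^d\omega_d$. Let $s<1/16$, and consider
\[
\Omega:=\{(z,q):z\in P',\ \tfrac12\le\|q\|\le1,\ h_{P'}(q)-q\cdot z\le s\}\subset\R^{2d}.
\]
Integrating first over $z$ shows that $\Omega$ has measure at least $\omega_d\psi(s)/2$.

The change of variables $(z,q)\mapsto(z,y)$, where $y=z+q$, preserves measure, and $y\in3B$ on $\Omega$. Fix $y$, and let $p$ be its nearest point in $P'$. If $(z,y-z)\in\Omega$, then
\[
\|p-z\|^2+(y-p)\cdot(p-z)=q\cdot(p-z)\le s.
\]
Both terms on the left are nonnegative, the second because $p$ is the nearest point. Thus $\|p-z\|\le\sqrt s\le\frac14$, and so $\|y-p\|\ge\frac14$. The component of $p-z$ in the direction of $y-p$ therefore lies in $[0,4s]$. Hence $z$ lies in a cylinder of radius $\sqrt s$ and height $4s$ that depends only on $y$. It follows that
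\[
\omega_d\,\psi(s)/2\le3^d\omega_d\cdot\omega_{d-1}s^{(d-1)/2}\cdot4s.
\]
Finally $\omega_{d-1}\le d\,\omega_d$, because $B$ contains a cone of height one over its equatorial ball.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
Let $\beta:=1/24$, $\Gamma:=P+tB$ and $P':=P+\frac t2B\subseteq2B$. The function $g_x$ is the support function of $\Gamma-x$, so $M_x=(\Gamma-x)\cap(x-\Gamma)$. For $x\in P$ we have
\[
x+\beta tB\subseteq x+\beta M_x\subseteq(1-\beta)x+\beta\Gamma\subseteq P'.
\]
Hence there is a finite maximal set $N\subseteq P$ whose regions $x+\beta M_x$ are pairwise disjoint. We take $N(P,t):=N$.

\paragraph{Covering} Let $k\in P$. By maximality, $k+\beta M_k$ meets $x+\beta M_x$ for some $x\in N$. Applying \eqref{eq:stable} at a common point gives $g_k\le\frac{1+\beta}{1-\beta}g_x\le2g_x$. So for all $q$,
\[
|q\cdot(k-x)|\le\beta g_k(q)+\beta g_x(q)\le\tfrac18g_x(q),
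\]
which says that $k\in x+\frac18M_x$.

\paragraph{Counting} For $z\in P'$, let $f(z):=\E_ug_z(u)^{-d}$. Fix $x\in N$, and let $U:=(\Gamma-x)^\circ$. Integration in polar coordinates gives $\vol(U)=\omega_df(x)$. Since $0\in U$, we have $M_x^\circ=\conv(U\cup-U)\subseteq U-U$. The two inequalities above now give
\[
\vol(M_x)\,f(x)\ge(c_1/4)^d\omega_d.
\]
By \eqref{eq:stable}, $f\ge2^{-d}f(x)$ on $x+\beta M_x$. These regions are disjoint subsets of $P'$, so
\begin{equation}\label{eq:count}
|N|\,(\beta c_1/8)^d\,\omega_d\le\int_{P'}f(z)\,dz.
\end{equation}
For $z\in P'$ we have $g_z(u)=h_{P'}(u)-u\cdot z+t/2\ge t/2$. Split the pairs $(z,u)$ according to the integer $j\ge0$ for which $2^{j-1}t\le g_z(u)<2^jt$. By Lemma \ref{lem:cap} and $d\ge2$,
\[
\int_{P'}f(z)\,dz\le\sum_{j\ge0}(2^{j-1}t)^{-d}\,\psi(2^jt)\le(2C_2)^d\omega_d\,t^{-(d-1)/2}\sum_{j\ge0}2^{-j/2}.
\]
Together with \eqref{eq:count}, this gives $|N|\le C_1^dt^{-(d-1)/2}$ for an absolute constant $C_1$.
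\end{proof}

\section{Proof of Lemma \ref{lem:sphere}}\label{app:sphere}
By scaling and rotation we may take $z=e_1$. If $\mu=1$, the first probability is zero. Otherwise $d\mu^2=\ln n$, and the first claim follows from the spherical cap bound $\Pr[y_1>s]\le e^{-ds^2/2}$ for $s\ge0$ \citep[Lemma 2.2]{Ball}.

For the second claim, write $y=G/\|G\|$ for a standard Gaussian vector $G$. Let $s:=\mu\sqrt d/4$, so that $s^2\le\min\{d,\ln n\}/16$. Integrating the Gaussian density over $[s,s+1]$ gives
\[
\Pr[G_1\ge s]\ge\frac{e^{-(s+1)^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-s^2-1}}{\sqrt{2\pi}}\ge\frac{n^{-1/16}}{7}.
\]
Independently, $\sum_{j\ge2}G_j^2\le2d$ with probability at least $1/2$, by Markov's inequality. When both events occur, $y_1\ge s/\sqrt{s^2+2d}\ge s/(2\sqrt d)=\mu/8$. \qed

\end{document}
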